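# Stable Strategies in Controlled Linear Programs: a Quasi-Polynomial Algorithm and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Controlled Linear Programming Problem of Björklund, Nilsson, Svensson, and Vorobyov generalizes mean payoff, discounted, and simple stochastic games. These games are now solvable in polynomial time. We give evidence that the controlled problem is not, even on instances where every stable strategy is optimal.

Fix a rational $a>1$ and allow only constraints $x\le y+w$, $x\le ay$, and $x\le w$, with $w$ in binary. We reduce any $T$-step computation with verifiable intermediate states to finding a stable strategy in such a program. The program has size $2^{O(\sqrt{\log T})}$ times a polynomial in the description of the computation. If the verifier accepts exactly the true states, every stable strategy is optimal.

A polynomial algorithm for these programs would therefore solve P-matrix linear complementarity problems and circuit-given unique sink orientations of dimension $D$ in time $2^{O(\sqrt D)}$ times a polynomial. Time $L^{o(\log L)}$, for input length $L$, would solve those of polynomial description length in time $2^{o(D)}$. In the other direction, we use a recent algorithm for Tarski fixed points to find a stable strategy in time $L^{O(\log^2L)}$ in every program with nonnegative coefficients and retreats.

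**Contents**

1. Introduction
2. Programs, Lines, and the Main Theorems
3. Monotone Circuits
4. Nested Search
5. The Network
6. Applications
7. A Quasi-Polynomial Algorithm
8. Conclusions

## 1 Introduction

Suppose an optimization problem comes with a local improvement rule, and every solution that the rule cannot improve is optimal. How hard can the problem still be? We begin with an example.

**Longest Shortest Paths with Gains.** Take a digraph whose vertices are divided between a maximizer and a minimizer. Each edge carries one of the maps $t\mapsto t+w$ or $t\mapsto2t$, and each sink carries a number. The score of an edge is its map applied to the value of its head. Assign values so that the value of every other vertex is the best score available to its owner. Without doubling edges this is essentially a mean payoff game.

This is a small fragment of the Controlled LP-Problem of Björklund, Nilsson, Svensson, and Vorobyov [5]. There a controller selects one constraint per controlled variable, solves the resulting linear program, and switches to constraints that look more generous at the optimum. A selection admitting no such switch is *stable*. They showed that the decision problem lies in NP∩coNP wherever stability implies optimality. They also described subexponential algorithms and asked whether the bound can be made polynomial [5, Section 13, Problem 5].

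For the games that motivated the question, the answer is now positive. OpenAI's extremal-price search, extended by Fearnley to general contractions in the maximum norm, solves them in polynomial time; see [7, 11]. Does the same hold for all programs in which stability implies optimality? Or is this class really larger than the class of games?

In this paper we show that it is larger, unless long verifiable computations can be shortened drastically. A computation of $T$ steps fits into a program of size about $2^{O(\sqrt{\log T})}$ (Theorem 2.4). The constraints are those of the example, and any fixed rational $a>1$ can replace 2. As one consequence, the class has no $L^{o(\log L)}$ algorithm unless P-matrix complementarity problems of dimension $D$ and polynomial size can be solved in time $2^{o(D)}$ (Section 6). Some hypothesis is needed here, since an unconditional bound would separate P from NP. We complement this with a quasi-polynomial algorithm for stable strategies in programs with nonnegative coefficients and retreats (Theorem 2.5).

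The closest earlier work concerns fixed points of arbitrary monotone maps on a grid $[n]^k$ [9]. Chen, Gao, Li, Rubinstein, and Yannakakis [6] proved the first superpolynomial query lower bound. Batziou, Fearnley, Hollender, and Savani [1] obtained quasi-polynomial time lower bounds, under cryptographic assumptions, for maps given by circuits. A quasi-polynomial algorithm appears in [17]. The discovery that a monotone map can hide this much work belongs to [6], and the use of cryptographic constructions such as [8] for this purpose belongs to [1].

Those lower bounds do not cover controlled programs. An arbitrary circuit may use negation, even when the map it computes is monotone. A controlled program is built from monotone operations alone, and some polynomial-time monotone functions have no small circuits of such operations [12, 16]. Our contribution is to obtain hardness within this restriction, from minima, maxima, shifts, and one gain factor. The proof of the reduction is self-contained.

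**Notations, Conventions.** We write $[N]=\{0,\dots,N-1\}$ and $\operatorname{clip}(t;b,c)=\max(b,\min(c,t))$. Vectors are compared coordinatewise and measured in the maximum norm. A scalar added to a vector is added to each coordinate. Logarithms are binary. All data are rational and written in binary, and $L$ denotes the length of a program.

## 2 Programs, Lines, and the Main Theorems

Following [5], a *program* has controlled variables $\mathbf x$ and uncontrolled variables $\mathbf y$. It has *optional* constraints $x_i\le p(\mathbf y)+w$ and *compulsory* constraints $y_k\le q(\mathbf x)+w$, where $p,q$ are linear forms with nonnegative coefficients.

**Proviso.** All programs have *retreats*, as in [5, Section 3.2]. That is, for some positive integer $K$, every controlled variable has the option $x_i\le-K$, and every uncontrolled variable has the constraint $y_k\le K$. □

A *strategy* $\sigma$ selects one optional constraint per controlled variable. Together with the compulsory constraints, these form a system $S(\sigma)$, over which the sum of all variables is maximized. The strategy is *admissible* if $S(\sigma)$ is feasible, and *optimal* if no strategy gives a larger maximum. An admissible strategy is *stable* if, at the optimum of $S(\sigma)$, each selected constraint has the largest right-hand side among the options for its variable. The retreats ensure that an admissible strategy exists and that all variables are bounded above.

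For $z=(\mathbf x,\mathbf y)$, let $F(z)$ assign to each controlled variable its largest right-hand side, and to each uncontrolled variable its smallest. Define $F^\sigma$ in the same way from $S(\sigma)$. Both maps are monotone, and $S(\sigma)$ says that $z\le F^\sigma(z)$. We call $z=F(z)$ the *Bellman equation*.

**Lemma 2.1** *For admissible $\sigma$, the system $S(\sigma)$ has a greatest feasible point $z^\sigma$, and $\sigma$ is stable if and only if $z^\sigma=F(z^\sigma)$. Every optimal strategy is stable. Hence the Bellman equation has a solution, and if it has only one, every stable strategy is optimal.*

**Proof.** Let $z^\sigma$ be the coordinatewise supremum of the feasible points. Each feasible $z$ satisfies $z\le F^\sigma(z)\le F^\sigma(z^\sigma)$, so $z^\sigma$ is feasible. Then $F^\sigma(z^\sigma)$ is feasible too, and thus equals $z^\sigma$. Stability means $F^\sigma(z^\sigma)=F(z^\sigma)$. If this fails, choose $\sigma'$ with $F^{\sigma'}(z^\sigma)=F(z^\sigma)$. The point $F(z^\sigma)$ is feasible for $\sigma'$ and has a larger sum than $z^\sigma$. □

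**Definition 2.2** *An* $a$-program *is a program in which every right-hand side has the form $t+w$, $at$, or $w$, where $t$ is a variable and $w$ is an integer.* □

We reduce from the following problem. It is the sink-of-verifiable-line problem [4], with failures of its promise accepted as solutions, in the manner of [10].

**Definition 2.3 (Line)** *A* line *$\Lambda$ of length $T$ consists of a state $v_0\in\{0,1\}^n$ and Boolean circuits $\operatorname{next}(i,v)\in\{0,1\}^n$ and $\operatorname{ok}(i,v)\in\{0,1\}$, for $0\le i\le T$. A state $v$ is* accepted at time $i$ *if $\operatorname{ok}(i,v)=1$, and $v_0$ is accepted at time $0$. To* solve *$\Lambda$ is to find one of the following:*

- *an* end: *a state accepted at time $T$;*
- *a* break: *a state $v$ accepted at a time $i<T$ such that $\operatorname{next}(i,v)$ is rejected at time $i+1$;*
- *a* fork: *two different states accepted at the same time.*

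*The line is* clean *if it has no break and no fork. Its description length is denoted $|\Lambda|$.* □

A clean line has exactly one accepted state at each time. Its end can be found in $T$ steps, and $T$ may be exponential in $|\Lambda|$.

We can now state the two theorems. The first is the main result, and Sections 3–5 prove it.

**Theorem 2.4** *Fix a rational $a>1$. Given a line $\Lambda$ of length $T\ge2$ and a bit position $b\le n$, one can construct, in time $2^{O(\sqrt{\log T})}|\Lambda|^{O(1)}$, an $a$-program with the following properties.*

1. *From any stable strategy, a solution of $\Lambda$ can be computed within the same time bound.*
2. *If $\Lambda$ is clean, the Bellman equation has exactly one solution, so every stable strategy is optimal.*
3. *If $\Lambda$ is clean, the optimal objective value is positive when bit $b$ of the end is $1$, and negative otherwise.*

The second is proved in Section 7.

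**Theorem 2.5** *A stable strategy of any program with nonnegative coefficients and retreats can be found deterministically in time $L^{O(\log^2L)}$. If the coefficients in each right-hand side sum to at most $1$, polynomial time suffices.*

## 3 Monotone Circuits

Fix $a>1$. A *monotone circuit* is an acyclic circuit over the reals whose gates are constants, shifts $t\mapsto t+w$, gains $t\mapsto at$, and binary minima and maxima. The constants and shifts are dyadic. Each output is nondecreasing in every input on the whole real line. We will often specify a circuit at some inputs only and use monotonicity to bound it elsewhere.

### 3.1 Folding

A quantity $z$ can be negated if it is stored as a pair $\mu+z,\ \mu-z$ around a baseline $\mu$. This recalls the removal of negations from slice functions [3]. We combine it with repeated reflection, as used by Ben-Tal and Nemirovski [2].

A *grid* is a set $G=\theta+P\mathbb Z$ with dyadic $\theta$ and $P>0$. Its *midpoints* are the elements of $G+P/2$.

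**Lemma 3.1** *For a grid $G$ of period $P$ and $H\ge P$, there is a monotone circuit with $O(1+\log(H/P))$ gates that maps the pair $\mu\pm z$ to the pair $\mu\pm\operatorname{dist}(z,G)$ whenever $|z|\le H$.*

**Proof.** From a pair $\mu\pm f$ we get $\mu\pm|f|$ by taking the maximum and minimum. We get $\mu\pm(f+w)$ by two shifts, and $\mu\pm(-f)$ by exchanging the wires.

Choose $g\in G$ with $-H-P<g\le-H$, and the least $r$ with $2^rP\ge2H+P$. Put $f_r=z-g$ and
$$f_{i-1}=2^{i-1}P-|f_i-2^{i-1}P|,\qquad i=r,\dots,0.$$
Then $0\le f_i\le2^iP$ throughout. Each step replaces $f_i$ by $f_i$ or by $2^iP-f_i$, so it preserves the distance to $P\mathbb Z$. Since $0\le f_{-1}\le P/2$, we have $f_{-1}=\operatorname{dist}(z,G)$. □

### 3.2 Averaging, Rounding, and Boolean Evaluation

**Lemma 3.2** *Let $M\ge8$ be a power of two. The following monotone circuits can be constructed in time polynomial in $\log M$ and, in part 3, the size of $g$.*

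1. *A circuit $A$ such that, for $|s|,|t|\le M$, the value $A(s,t)$ is within $1$ of $(s+t)/2$, and equals $(s+t)/2$ if $s-t\in4\mathbb Z$.*
2. *For a grid $G\subseteq\mathbb Z$ whose period $P\in[8,M]$ is a power of two, a circuit $R_G$ that returns the point of $G$ nearest to $t$ whenever $|t|\le M$ and $t$ is at distance at least $1$ from the midpoints.*
3. *For a Boolean circuit $g$ mapping integers to $\pm1$, a circuit that returns $t+g(t)$ for every $t\in8\mathbb Z$ with $|t|\le M$.*

**Proof.** For part 1, apply Lemma 3.1 to the pair $(s,t)$ with $G=2\mathbb Z$, and keep the first output. With $G=\frac14\mathbb Z$ the same construction averages with error at most $1/8$.

Next we construct an approximate doubling circuit $Q$ for $|t|\le2M$. Fix a power $c$ of $a$ with $c>2$, and let $\lambda_1,\lambda_2,\dots$ be the binary digits of $2/c$. Take $k=O(\log M)$ with $2^{-k}\cdot2cM\le1/4$. Starting with $q_k=0$, let $q_{i-1}$ be the average of $q_i$ and $\lambda_ict$, computed with error at most $1/8$. Each step halves the earlier errors, so they total at most $1/4$. Truncating $2/c$ costs at most another $1/4$. Thus $Q(t)=q_0$ is within $1/2$ of $2t$.

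Write $\tilde t=Q(t)/2$, so that $|\tilde t-t|\le1/4$. The pair $(Q(t),0)$ is $\tilde t\pm\tilde t$. Lemma 3.1 therefore gives circuits for
$$\tilde t\pm\operatorname{dist}(\tilde t,G')\tag{1}$$
for the grids $G'$ needed below.

For part 2, consider
$$h(t)=\tilde t+\operatorname{dist}(\tilde t,G+P/4)-P/4.$$
If $\tilde t$ is within $P/4$ of a point of $G$, then $h(t)$ is that point. If $\tilde t$ is within $P/4$ of a midpoint $z$, then $h(t)=z+2(\tilde t-z)$.

Suppose $t$ lies between a midpoint $z$ and an adjacent grid point, at distance $\rho\ge1$ from $z$. Then $h(t)$ lies between the same two points, at distance at least $\min(P/2,\,2\rho-1/2)$ from $z$. So $\rho-1/2$ at least doubles until the grid point is reached, and that point is fixed by $h$. All iterates stay in $[-2M,2M]$. Let $R_G$ be the composition of $\log P$ copies of $h$.

For part 3, the number $t$ is determined by bits $i=3,\dots,\log(2M)$ of $t+M$. Let $\beta_i=1$ if bit $i$ is set, and $\beta_i=-1$ otherwise. Put
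$$f_i(t)=\operatorname{dist}\bigl(t+M+4,\ 2^{i-1}+2^{i+1}\mathbb Z\bigr)-2^{i-1}.$$
The number $t+M+4$ has the same bit $i$ as $t+M$ and is at distance at least 4 from $2^i\mathbb Z$. Hence $\beta_if_i(t)\ge4$.

By (1) and two shifts we can compute $\tilde t\pm f_i(\tilde t)$, which is within $1/2$ of $t\pm f_i(t)$. Clipping to $[t-1,t+1]$ gives exactly $t\pm\beta_i$. We now have every bit and its negation, with $t+1$ standing for true and $t-1$ for false. By De Morgan's laws, minima and maxima evaluate any Boolean circuit on these bits, with two gates per original gate. □

Part 3 permits arbitrary computation, but it leaves the answer as a small perturbation of the input. Section 5 shows how to use such an answer.

## 4 Nested Search

We first turn a line into a nest of binary searches. The intermediate problem is a version of the one-permutation discrete contraction problem of [10].

**Definition 4.1** *A* nested search *consists of a depth $d$, a power of two $N\ge4$, and a Boolean circuit computing directions $\delta_1,\dots,\delta_d:[N]^d\to\{-1,0,1\}$. A point $p$ is* $j$-settled *if $\delta_l(p)=0$ for all $l>j$.*

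*Two points $p,q$, possibly equal,* conflict *if, for some $j\ge1$, they are both $j$-settled, they agree in their first $j-1$ coordinates, and no $c\in[N]$ satisfies*
$$\delta_j(p)=\operatorname{sgn}(c-p_j),\qquad\delta_j(q)=\operatorname{sgn}(c-q_j).\tag{2}$$
□

Thus, once the inner coordinates have been found, $\delta_j$ should point toward the correct value of coordinate $j$. A conflict shows that it does not. Conflicts can be recognized in polynomial time, since each condition in (2) describes an interval.

**Lemma 4.2** *Two different $(j-1)$-settled points with the same first $j-1$ coordinates conflict.*

**Proof.** Let $i\ge j$ be the first coordinate where they differ. Both points are $i$-settled and have $\delta_i=0$. Condition (2) at level $i$ would require $p_i=c=q_i$. □

**Lemma 4.3** *Let $\Lambda$ have length $T\le m^d$, where $m\ge2$. In time polynomial in $|\Lambda|,m,d$ one can construct a nested search of depth $d$ with $N=2^{mn}$ such that:*

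1. *if $p$ is $0$-settled, the last $n$ bits of $p_1$ are an end;*
2. *from a conflict, a break or a fork can be computed in polynomial time.*

**Proof.** Extend the line to length $m^d$ by putting $\operatorname{next}(i,v)=v$ and $\operatorname{ok}(i,v)=\operatorname{ok}(T,v)$ for $i\ge T$. Solutions of the extended line give solutions of the same type for the original.

Read $p_j$ as a list of $m$ states $v_{j,1},\dots,v_{j,m}$, most significant first. They are proposed checkpoints, spaced $T_j=m^{d-j}$ steps apart.

Start with $t_1=0$ and $v_{1,0}=v_0$. For $j=1,\dots,d$, let $k_j$ be the least $k\ge1$ such that $v_{j,k}$ is rejected at time $t_j+kT_j$. If there is none, let $k_j=m$. Put
$$t_{j+1}=t_j+(k_j-1)T_j,\qquad v_{j+1,0}=v_{j,k_j-1}.$$
So level $j+1$ works on the first unfinished segment of level $j$. By induction, $v_{j,0}$ is accepted at time $t_j$, and $t_j$ depends only on $p_1,\dots,p_{j-1}$.

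The proposed replacement for checkpoint $k_j$ is
$$r_j=v_{j+1,m}\quad(j<d),\qquad r_d=\operatorname{next}(t_{d+1},v_{d+1,0}).$$
Set $\delta_j(p)=0$ if all $m$ checkpoints of level $j$ are accepted. Otherwise set $\delta_j(p)=1$ if $r_j>v_{j,k_j}$ as binary numbers, and $\delta_j(p)=-1$ if not. Part 1 is immediate.

For part 2, let $p,q$ conflict at level $j$. For each of the two points, consider whether $r_j$ is accepted at time $t_j+k_jT_j$. For $j<d$ it is, because $\delta_{j+1}=0$. For $j=d$ it is, or else we have found a break.

Assume there is no such break. Associate with each point the list $(v_{j,1},\dots,v_{j,m})$ if $\delta_j=0$, and the list $(v_{j,1},\dots,v_{j,k_j-1},r_j)$ otherwise. In both lists, entry $k$ is accepted at the same time $t_j+kT_j$. If the lists differ at a common position, we have a fork.

Suppose they do not. Let $c$ encode the longer list, padded with zeros. If $\delta_j(p)=0$, then $c=p_j$. Otherwise $c$ and $p_j$ first differ at entry $k_j$, since $r_j$ is accepted and $v_{j,k_j}$ is rejected. In either case $\operatorname{sgn}(c-p_j)=\delta_j(p)$. The same holds for $q$, which contradicts the conflict. □

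## 5 The Network

Fix a nested search and a Boolean circuit $s_0:[N]^d\to\{\pm1\}$, which specifies the answer we want. We construct a monotone circuit $\Phi$ such that any solution of $X=\Phi(X)$ performs the search. Three devices are involved.

- An inner variable stores the outer coordinates in its leading digits. One real number then tells Lemma 3.2 everything needed to compute a direction.
- A monotone map can amplify a direction only as far as the boundary of its grid cell. We run two inner searches on staggered grids, so that one can push across the boundaries of the other.
- An inner search must report its answer without its own position. We run it forward and in mirror image, and average the results.

Each level therefore uses four copies of the next one.

### 5.1 Construction

Put $u_j=8N^{d-j}$ and $M=8Nu_1$, and take the circuits of Lemma 3.2 for this $M$.

For $1\le j\le d+1$ there is a *unit* of level $j$ for every *address*
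$$(e_1,\varphi_1,\dots,e_{j-1},\varphi_{j-1})\in\{\pm1\}^{2(j-1)}.$$
Its four children extend the address by a pair $(e,\varphi)$. Units of level $d+1$ are *leaves*. A unit of level $j$ has one input $B$ and outputs $Y_0,\dots,Y_{j-1}$. The root has input $0$.

At a given address, the *code* of a prefix $(p_1,\dots,p_{j-1})$ is
$$C=\sum_{l<j}u_l(4e_lp_l+\varphi_l).\tag{3}$$
Codes are multiples of 8 with $|C|<6Nu_1$. For $j\le d$ they are multiples of $4u_j$.

A code determines its prefix by a polynomial-time computation. Subtract $\sum u_l\varphi_l$, divide by 32, and add $(N-1)N^{d-l}$ for each $l$ with $e_l=-1$. The base-$N$ digit of weight $N^{d-l}$ is then $p_l$ or $N-1-p_l$, according to the sign $e_l$.

For $1\le l<j$ the address also determines the signs
$$s_l(p)=\begin{cases}e_l\,\delta_l(p)&\text{if }\delta_l(p)\ne0,\\-\varphi_l&\text{if }\delta_l(p)=0.\end{cases}\tag{4}$$

**Leaves.** A leaf applies $R_{8\mathbb Z}$ to its input, followed by circuits from Lemma 3.2(3). These are chosen so that, whenever $B$ is within 2 of the code $C$ of a point $p$,
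$$Y_l=C+s_l(p),\qquad l=0,\dots,d.\tag{5}$$
Nothing is required on other inputs.

**Internal units.** Consider a unit of level $j\le d$, and write $u=u_j$. For $\varphi=\pm1$ let $G_\varphi=\varphi u+4u\mathbb Z$. Each of these two grids is the set of midpoints of the other. Let $m_e^-\le m_e^+$ be the numbers $0$ and $4e(N-1)u$ in increasing order.

The unit has two *state variables* $X_e$, $e=\pm1$. Its child $(e,\varphi)$ has input $B^{e,\varphi}$ and outputs $Y_l^{e,\varphi}$. The equations are
$$B^{e,\varphi}=R_{G_\varphi}(X_e),\tag{6}$$
$$Z^{e,\varphi}=\operatorname{clip}\bigl(Y_j^{e,\varphi};\,B^{e,\varphi}-1,\,B^{e,\varphi}+1\bigr),\qquad W^{e,\varphi}=R_{G_{-\varphi}}(Z^{e,\varphi}),\tag{7}$$
$$X_e=\operatorname{clip}\bigl(A(W^{e,+},W^{e,-});\,B+m_e^--2,\,B+m_e^++2\bigr),\tag{8}$$
$$Y_l=A(Y_l^{+,+},Y_l^{-,-}),\qquad l<j.\tag{9}$$
The right-hand side of (8) is finally clipped to $[-M,M]$.

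Given the state variables, (6) determines all inputs, and the outputs are then computed from the leaves upward. Thus the right-hand sides of (8) form an acyclic monotone circuit $\Phi$ in the state variables. Its size is $4^d$ times a polynomial in $d$, $\log N$, and the sizes of the Boolean circuits.

### 5.2 Solutions of the Network

Fix any real solution of $X=\Phi(X)$. Call a unit *active* if its input is within 2 of a code for its address. That code and its prefix are then unique. Let $\mathcal P$ be the set of points encoded at active leaves, so $|\mathcal P|\le4^d$.

An input might lie on the steep part of a rounding circuit, where we know little about the unit's behavior. The next lemma shows that this cannot happen without a conflict.

**Lemma 5.1** *Suppose $\mathcal P$ contains no conflict. Let a unit of level $j$ be active, with prefix $\pi$ and code $C$. Then some $(j-1)$-settled point $p\in\mathcal P$ extends $\pi$ and satisfies*
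$$Y_l=C+s_l(p),\qquad l<j.$$
*If $j\le d$, then also $X_e=C+4eu_jp_j$ for both $e$, and the input of each child is exactly its code for $(\pi,p_j)$.*

**Proof.** We use downward induction on $j$. For leaves the claim is (5). Let $j\le d$, put $u=u_j\ge8$, and fix $e$. Abbreviate $X_e,B^{e,\varphi},Z^{e,\varphi},W^{e,\varphi}$ to $X,B^\varphi,Z^\varphi,W^\varphi$.

*Step 1: the children stay within the prefix.* Since $|B-C|\le2$, equation (8) gives
$$C+m_e^--4\le X\le C+m_e^++4,$$
and the final clipping has no effect. The numbers $C+m_e^\pm$ lie in $4u\mathbb Z$. Rounding the two endpoints and using monotonicity, we get
$$C+m_e^-+\varphi u\le B^\varphi\le C+m_e^++\varphi u.\tag{10}$$
The points of $G_\varphi$ in this interval are exactly the child's codes for the prefixes $(\pi,k)$, $k\in[N]$. All its other codes also lie in $G_\varphi$, at distance at least $4u$ from the interval. So an active child has a prefix of the form $(\pi,k)$.

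Every point at which we evaluate $A$ or a rounding circuit in this proof is within $3u$ of a child's code. It therefore lies in $[-M,M]$.

*Step 2: active children point toward a common target.* By induction, each active child $(e,\varphi)$ supplies a $j$-settled point $p^\varphi\in\mathcal P$ extending its prefix. There are at most two such points, and they do not conflict. Choose $c\in[N]$ with $\delta_j(p^\varphi)=\operatorname{sgn}(c-p_j^\varphi)$ for each of them, and set
$$X^*=C+4euc.$$
If an active child has code $C'$, then $X^*-C'=u\bigl(4e(c-p_j^\varphi)-\varphi\bigr)$. By (4) and the induction hypothesis, its last output is
$$Y_j^{e,\varphi}=C'+\operatorname{sgn}(X^*-C').\tag{11}$$
The clipping interval in (8) contains $X^*$. Consequently,
$$X\text{ lies between }X^*\text{ and }A(W^+,W^-).\tag{12}$$

*Step 3: $X=X^*$.* For each $\varphi$, let $C'$ be the least point of $G_\varphi$ with $C'\ge B^\varphi$. By (10), it is a code for the child. It differs from $X^*$, which lies in $4u\mathbb Z$.

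Suppose $C'>X^*$. If $B^\varphi\ge C'-2$, the child is active, and (11) and (7) give $Z^\varphi\le C'-1$. If $B^\varphi<C'-2$, the same bound follows from (7) alone. By monotonicity,
$$W^\varphi\le R_{G_{-\varphi}}(C'-1)=C'-2u.$$
Moreover, $C'-2u<X+1$. Otherwise $B^\varphi\le R_{G_\varphi}(C'-2u-1)=C'-4u$, contrary to the choice of $C'$.

Suppose instead that $C'<X^*$. Then $C'\le X^*-2u-\varphi u$. Since $Z^\varphi\le C'+1$, we have
$$W^\varphi\le C'+2u\le X^*-\varphi u.$$

In both cases we have found $w^\varphi\in G_{-\varphi}$ with $W^\varphi\le w^\varphi$, such that
$$w^\varphi<X+1\quad\text{or}\quad w^\varphi=X^*-\varphi u.\tag{13}$$

Assume $X+1>X^*+u$. Then both $w^\varphi$ are less than $X+1$. They belong to different grids, so they differ by at least $2u$. Hence
$$A(W^+,W^-)\le A(w^+,w^-)<(X+1-u)+1<X.$$
Also $X^*<X$, and this contradicts (12).

Therefore $X+1\le X^*+u$. Now (13), together with $w^\varphi\in G_{-\varphi}$, gives $w^+\le X^*-u$ and $w^-\le X^*+u$. So
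$$A(W^+,W^-)\le A(X^*-u,X^*+u)=X^*,$$
and (12) yields $X\le X^*$.

For the reverse inequality, take the greatest point of $G_\varphi$ not exceeding $B^\varphi$. The same argument, with the inequalities reversed, gives $W^\varphi\ge w^\varphi\in G_{-\varphi}$, where $w^\varphi>X-1$ or $w^\varphi=X^*-\varphi u$. If $X-1<X^*-u$, both $A(W^+,W^-)$ and $X^*$ exceed $X$, contrary to (12). Otherwise $A(W^+,W^-)\ge A(X^*-u,X^*+u)=X^*$. Thus $X\ge X^*$.

*Step 4: the positions cancel.* Since $X=X^*$, equation (6) gives $B^\varphi=X^*+\varphi u$. Both children are active with prefix $(\pi,c)$. Their points have $\delta_j=0$ by the choice of $c$, so they are $(j-1)$-settled.

This holds for both values of $e$. By Lemma 4.2, the four points are one point $p$. For $l<j$ the function $s_l$ is the same for all four children, so
$$Y_l^{+,+}=C+u(4p_j+1)+s_l(p),\qquad Y_l^{-,-}=C-u(4p_j+1)+s_l(p).$$
Their difference is a multiple of 4. Equation (9) gives $Y_l=C+s_l(p)$. □

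**Corollary 5.2** *For every solution of $X=\Phi(X)$, the set $\mathcal P$ contains a conflict or a $0$-settled point. If the nested search has no conflicts at all, there is at most one solution, and its root output is $Y_0=s_0(p)$ for the unique $0$-settled point $p$.*

**Proof.** The root is active with code 0, so Lemma 5.1 gives the first statement and the value of $Y_0$. If there are no conflicts, Lemma 4.2 shows that the point in Lemma 5.1 is determined by the prefix. Proceeding down from the root, every unit is active, and its prefix and state variables are determined. □

### 5.3 Proof of Theorem 2.4

Take $d=\lceil\sqrt{\log T}\,\rceil$ and $m=2^d$, so that $m^d\ge T$. Apply Lemma 4.3. Let $s_0(p)=1$ if bit $b$ of the last state in $p_1$ is 1, and $s_0(p)=-1$ otherwise. The resulting circuit, including the root output $Y_0$, is constructed in time
$$4^d(|\Lambda|md)^{O(1)}=2^{O(\sqrt{\log T})}|\Lambda|^{O(1)}.$$

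Suppose it has $r$ gates, with constants and shifts bounded in absolute value by $w_{\max}$. On inputs from $[-M,M]$, every gate value has absolute value at most $K_0=\lceil a\rceil^r(M+rw_{\max})$. Attach to $Y_0$ a shortest chain of gain gates with total gain exceeding $3rK_0$. Choose an integer $K\ge M$ that bounds all gate values of the enlarged circuit in the same way. The chain length and $\log K$ are polynomial in the circuit's description.

Identify each state variable with the gate that computes its right-hand side. For every gate $g$, introduce a controlled variable $x_g$.

- If $g=\max(g',g'')$, add uncontrolled variables $y,y'$ with $y\le x_{g'}$ and $y'\le x_{g''}$. Give $x_g$ the options $x_g\le y$ and $x_g\le y'$.
- For any other gate, add one uncontrolled variable $y$ and the option $x_g\le y$. For a minimum, impose $y\le x_{g'}$ and $y\le x_{g''}$. For a shift, gain, or constant, impose $y\le x_{g'}+w$, $y\le ax_{g'}$, or $y\le w$, respectively.

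Add the retreats with bound $K$. The Bellman equation now says that each $x_g$ is the value of its gate, clipped to $[-K,K]$. The uncontrolled variables are determined by the $x_g$.

In any solution, the final clipping in (8) puts the state variables in $[-M,M]$. By induction along the acyclic circuit, the clipping to $[-K,K]$ then has no effect. Solutions of the Bellman equation thus correspond bijectively to solutions of $X=\Phi(X)$.

Given a stable strategy, compute $z^\sigma$ by linear programming. It solves the Bellman equation by Lemma 2.1. Read off $\mathcal P$ and inspect its points and pairs. Corollary 5.2 and Lemma 4.3 give an end, a break, or a fork. This proves part 1.

If $\Lambda$ is clean, Lemma 4.3 excludes conflicts. Lemma 2.1 gives a solution, and Corollary 5.2 gives uniqueness. This proves part 2.

In that solution $Y_0=s_0(p)=\pm1$. All variables of the added chain have this sign, and the last has absolute value above $3rK_0$. There are at most $3r$ other variables, each bounded by $K_0$. This proves part 3.

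Finally, multiply all constant terms by a common denominator. This scales all solutions, changes no strategy's status, and produces an $a$-program. □

## 6 Applications

Call an $a$-program *uniquely solvable* if its Bellman equation has exactly one solution. These programs lie in the class where stability implies optimality.

### 6.1 Unique Sink Orientations and Linear Complementarity

An orientation of the $D$-dimensional cube is a *unique sink orientation* if every face has exactly one sink [15]. A linear complementarity problem with a $D\times D$ P-matrix induces such an orientation, computable in polynomial time, whose sink gives the solution [14]. Degeneracy is removed by lexicographic perturbation. We know of no $2^{o(D)}$ algorithm for either problem.

**Corollary 6.1** *Fix a rational $a>1$. Suppose the sign of the optimal value of every uniquely solvable $a$-program can be found in time $\tau(L)$.*

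1. *If $\tau$ is polynomial, every clean line can be solved in time $2^{O(\sqrt{\log T})}|\Lambda|^{O(1)}$. Unique sink orientations given by circuits, and P-matrix linear complementarity problems, can then be solved in time $2^{O(\sqrt D)}$ times a polynomial in the input length.*
2. *If $\tau(L)=L^{o(\log L)}$, clean lines with $|\Lambda|\le(\log T)^{O(1)}$ can be solved in time $T^{o(1)}$. The other two problems can then be solved in time $2^{o(D)}$ on inputs of length $D^{O(1)}$.*

**Proof.** For lines, apply Theorem 2.4 once for each bit of the end. In part 2 we have $\log L=O(\sqrt{\log T})$, so $\tau(L)=T^{o(1)}$.

It remains to turn an orientation into a clean line of length $2^D$ and polynomial description. Identify the vertices with $[2^D]$. The binary expansion of $i$ partitions $\{0,\dots,i-1\}$ into at most $D+1$ aligned blocks of decreasing power-of-two sizes. Each block is a face. At time $i$, accept exactly the list of sinks of these faces, padded with zeros to a fixed length. This list is unique and can be checked in polynomial time.

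To advance, append vertex $i$ as a new block, and repeatedly merge the last two blocks while they have equal size. The sink of their union is one of their two sinks, and the orientation tells us which. At time $2^D$ the list contains the sink of the whole cube. □

Hardness of any one of these three problems suffices for the lower bound.

### 6.2 Delay Functions

Part 1 of Theorem 2.4 does not require a clean line. It also applies when breaks and forks exist but are hard to find.

**Corollary 6.2** *Fix a rational $a>1$, and suppose stable strategies of $a$-programs can be found in polynomial time. Then there is a constant $k$ such that, for every $c$ and all sufficiently large $\lambda$, every line with $|\Lambda|\le\lambda$ and $T\le\lambda^c$ can be solved in time $\lambda^k$.*

**Proof.** For fixed $c$, the factor $2^{O(\sqrt{c\log\lambda})}$ is eventually smaller than $\lambda$. □

The exponent $k$ does not depend on $c$. This would break any continuous verifiable delay function, in the sense of [8], whose step and verification circuits have size bounded by a fixed polynomial in the security parameter. Its iterates form a line. A break or a fork contains a falsely accepted state, contrary to soundness. An end is either falsely accepted or is the true $T$-th iterate, obtained too quickly.

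### 6.3 Supermodular Games

Make each gate $g$ in Section 5.3 a player who chooses $x_g\in[-K,K]$. Give this player the payoff $x_g\,g(\mathbf x)-x_g^2/2$, where $g(\mathbf x)$ is the gate applied to the choices of at most two other players. The game is supermodular, and the best response is $\operatorname{clip}(g(\mathbf x);-K,K)$. Its pure equilibria are therefore the solutions of the network. The reduction thus also applies to pure equilibria of these explicit games, and clean lines give games with exactly one pure equilibrium.

## 7 A Quasi-Polynomial Algorithm

We now prove Theorem 2.5, using two known results.

- A fixed point of a monotone map $[n]^k\to[n]^k$ can be found deterministically with $(\log n)^{O(\log^2k)}$ evaluations and additional time [17, Theorem 1].
- For a map $f:[-1,1]^k\to[-1,1]^k$ that is nonexpansive in the maximum norm and given by a dyadic evaluation oracle, a dyadic point with $\|f(z)-z\|\le2^{-q}$ can be found in time polynomial in $k$ and $q$ [11, Lemma 4].

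An arbitrary solution of the Bellman equation need not be the value of a stable strategy. We therefore keep a strict gap between a lower and an upper certificate.

Let $S_\alpha(\sigma)$ be the system $z\le F^\sigma(z)+\alpha$. The standard determinant and sensitivity bounds for linear programs [13, Chapter 10] give a computable power of two $\Delta=2^{L^{O(1)}}$ with these properties, for every $\sigma$.

1. If $0\le\alpha\le1/\Delta$ and $S_\alpha(\sigma)$ is feasible, then $S(\sigma)$ is feasible. Each feasible point of the former is within $\Delta\alpha$ of a feasible point of the latter.
2. If $\sigma$ is admissible and not stable, some coordinate of $F(z^\sigma)-z^\sigma$ is at least $1/\Delta$.

Indeed, the least feasible $\alpha\ge0$ and the coordinates of $z^\sigma$ are rationals of polynomial length. The distance estimate is Hoffman's bound.

Set $\omega=1/(4\Delta^2)$. We maintain dyadic vectors $\ell\le h$ and numbers $0\le\alpha<\beta\le\omega$ with
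$$\ell\le F(\ell)+\alpha,\qquad F(h)+\beta\le h.\tag{14}$$
Initially $\alpha=0$ and $\beta=\omega$. Let $\ell_i=-K$ on controlled coordinates, and then $\ell_i=\lfloor F_i(\ell)\rfloor$ on uncontrolled ones. Let $h_i=K+1$ on uncontrolled coordinates, and then $h_i=\lceil F_i(h)\rceil+1$ on controlled ones. These definitions are not circular, since the program is bipartite. The retreats give $\ell\le h$ and (14).

**Algorithm 1: Bisection with a Gap**

1. If $h-\ell\le\omega$, return a strategy $\sigma$ with $F^\sigma(\ell)=F(\ell)$.
2. Choose $i$ with $h_i-\ell_i>\omega$. Put $\varepsilon=(\alpha+\beta)/2$ and $\gamma=(\beta-\alpha)/4$.
3. Find a dyadic $z\in[\ell,h]$ with $z_i=(\ell_i+h_i)/2$ and $|F_j(z)+\varepsilon-z_j|\le\gamma$ for all $j\ne i$.
4. If $F_i(z)+\varepsilon\ge z_i$, set $\ell\leftarrow z$ and $\alpha\leftarrow\varepsilon+\gamma$. Otherwise set $h\leftarrow z$ and $\beta\leftarrow\varepsilon-\gamma$. Go to step 1.

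**Proof of Theorem 2.5.** Step 4 preserves (14). It halves one side of the box, enlarges none, and divides $\beta-\alpha$ by 4. Hence there are polynomially many rounds, and the required precision stays polynomial.

By (14), the monotone map $F+\varepsilon$ sends $[\ell,h]$ into itself. Fix coordinate $i$, and take a dyadic grid of spacing at most $\gamma$ containing the corners of the box. Rounding the other outputs down gives a monotone self-map of this grid, and any fixed point serves in step 3. Clipping the arguments extends the map to a cube. The algorithm of [17] therefore takes time $L^{O(\log^2L)}$. If all coefficient sums are at most 1, then $F$ is nonexpansive. After rescaling, we apply [11] to the unrounded map instead, and clip the result to the box.

It remains to show that the returned $\sigma$ is stable. The point $\ell$ is feasible for $S_\alpha(\sigma)$. Any feasible point $z\le h$ of this system satisfies
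$$z\le F(z)+\alpha\le F(h)+\alpha<h$$
in every coordinate. The feasible set is convex and contains $\ell\le h$. It therefore lies entirely below $h$: a segment from $\ell$ leaving that region would contain a feasible point $z\le h$ with equality in some coordinate.

By property 1, $\sigma$ is admissible, and
$$h-2\Delta\omega\le\ell-\Delta\alpha\le z^\sigma\le h.$$
Consequently
$$F(z^\sigma)-z^\sigma\le F(h)-z^\sigma\le h-z^\sigma\le2\Delta\omega<1/\Delta.$$
By property 2, $\sigma$ is stable. □

## 8 Conclusions

For $a$-programs with $0\le a\le1$, stable strategies can be found in polynomial time. For every fixed rational $a>1$ they can be found in quasi-polynomial time. If any problem in Corollary 6.1(2) lacks the algorithm described there, quasi-polynomial time is also necessary, even when stability implies optimality. Under that hypothesis, the polynomial bound asked for in [5] does not exist. Several questions remain.

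1. The upper bound is $L^{O(\log^2L)}$, while the conditional lower bound excludes $L^{o(\log L)}$. Which exponent is correct?
2. Does the general Tarski fixed point problem reduce in polynomial time to finding a stable strategy?
3. Our upper bound depends on the bit length. Is there a quasi-polynomial bound in the numbers of variables and constraints alone?
4. Our programs use exponentially large constants. How hard are $a$-programs whose constants, including the retreats, are written in unary?
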